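# A Moment Approach to the Unknown Covariance Problem for Gaussian Mixtures with Algebraically Constrained Means

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove two results on Gaussian mixtures in $\mathbb R^d$ whose components share an unknown covariance matrix. Both assume that the means are zeros of an unknown polynomial of even degree $L$ whose leading form exceeds $|y|^L$ by a sum of squares. The case $L=2$ contains every mixture with means on an ellipsoid.

First, for fixed $L$, we estimate the covariance to accuracy $\epsilon$ with time and sample size polynomial in $d$, in $1/\epsilon$, and in a bound on the covariance and on the coefficients of the polynomial. The guarantee does not depend on the number of components, their weights, or their separation. If the weights are bounded below and the means admit well-conditioned interpolation of fixed degree, then the model order, means and weights are also recovered in polynomial time.

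Second, we show that the one-dimensional resolution law fails in high dimension. On the line, $2L$ moments determine the variance. In general, $L^2+L$ moments suffice, and for each even $L\ge4$ there is a dimension in which $L^2-4L+6$ moments do not. In that dimension the minimax sample size is $\epsilon^{-\Theta(L^2)}$, compared with $\epsilon^{-2L}$ on the line. Our algorithm attains the optimal exponent up to a factor $2+o(1)$ as $L\to\infty$.

**Keywords:** Gaussian mixture models, unknown covariance, method of moments, computational resolution limit, free Lie algebra.

# 1 Introduction

A Gaussian mixture with a common covariance models a population whose subpopulations differ only in location. In imaging, it models point sources blurred by one point spread function. Its distribution on $\mathbb R^d$ is

$$\sum_{i=1}^k\pi_i\,\mathcal N(\mu_i,\Sigma). \tag{1.1}$$

The covariance $\Sigma$ is usually unknown, along with the order $k$, the weights $\pi_i$ and the means $\mu_i$.

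In one dimension, the variance can be found by a search over one number. Lindsay [17] removes a trial amount of Gaussian noise from the moments until their Hankel matrix becomes singular, which takes $2k$ moments. Wu and Yang [23] proved that the minimax rate for the variance is $n^{-1/(2k)}$. Liu and Zhang [18] use the rank drop of a Hankel matrix of Fourier data to find the variance and the order together. They ask for the resolution limit when the variance is unknown, and for an extension to higher dimensions. In dimension $d$ the search has $d(d+1)/2$ parameters, and the trial covariances are no longer totally ordered.

Much is known in high dimension when the covariance is given or has a prescribed form. Tensor methods learn polynomially many components with nondegenerate means when the covariance is known [2] or diagonal [7]. Gassiat and Naulet [14] determined the rates of order estimation for identity covariance. An algebraic hypersurface can be fitted to noisy points when the covariance is known up to a scalar [22].

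For a general unknown covariance, the algorithms of [6, 19] are polynomial for fixed $k$. Without further assumptions, statistical query algorithms need $d^{\Omega(k)}$ queries [10]. The algorithm of [15] assumes randomly perturbed parameters and $d\gtrsim k^2$, and that of [8] partitions well-separated mixtures in quasi-polynomial time.

The works closest to ours are [1, 3, 9]. Agostini, Améndola and Ranestad [1] classify identifiability from moments of order at most three. Chen and Rademacher [9] give a polynomial-time algorithm for $d$ components in $\mathbb R^d$ under a rank condition. Arora, Ge, Moitra and Sachdeva [3] treat means on a parallelepiped when the latent bits are independent. In a nonparametric setting, [13] identifies an unknown noise that splits into independent blocks.

## 1.1 Mathematical Model and Main Contributions

We observe i.i.d. copies of

$$X=Y+Z,\qquad Y\sim\nu,\quad Z\sim\mathcal N(0,\Sigma), \tag{1.2}$$

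where $Y$ and $Z$ are independent and $\Sigma$ may be singular. The mixing distribution $\nu$ need not be discrete. For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients, and let $p_L$ be its homogeneous part of degree $L$.

**Assumption (A).** For an even integer $L\ge2$ and a number $B\ge2$, we have $\|\Sigma\|\le B$, and there is a real polynomial $p$ of degree $L$ such that

$$p(Y)=0\ \text{a.s.},\qquad p_L(y)-|y|^L\ \text{is a sum of squares},\qquad \|p\|\le B.$$

The estimator knows $L$ and $B$, but not $p$. Some condition on $p_L$ is needed, since a signal on a hyperplane can itself have a Gaussian factor. Three examples follow.

1. The means lie on an ellipsoid, for instance because they have equal norms. Then $L=2$, however many means there are.
2. $Y=Az+b$, where $A$ is an unknown invertible matrix and $z\in\{\pm1\}^d$ has an arbitrary joint law. Again $L=2$, and $k$ can be $2^d$.
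3. The means admit Lagrange interpolation by polynomials of degree $l$. Then $L\le l+2$; see Section 4.2. This covers $\binom{d+l}{l}$ means in general position.

Our contributions are as follows.

- Under (A), we estimate $\Sigma$ to accuracy $\epsilon$ from $(dBL)^{O(L^4)}\epsilon^{-2L^2}$ samples, in polynomial time for fixed $L$. In Example 3, with bounded interpolating polynomials and weights bounded below, we recover all parameters including $k$.
- Under (A), the number of moments needed to determine $\Sigma$ in all dimensions is $L^2+O(L)$. For each even $L\ge4$, there are $d$ and $B$ for which every estimator needs at least a constant times $\epsilon^{-(L^2-4L+7)}$ samples. The quadratic exponent of our algorithm is therefore a property of the problem.

Several ingredients are borrowed. Differential operators are recovered from moments in [5], and shifted derivatives are used for learning in [12]. Positive functionals on polynomials come from [16], and the basis exchange in Algorithm 1 comes from [4]. Polynomial models of free nilpotent Lie algebras appear in [11].

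## 1.2 Paper organization

Section 2 gives the algorithm, its guarantees and the lower bounds. Section 3 lists open questions. The proofs are collected in Section 4.

# 2 Parameter estimation with an unknown covariance

## 2.1 Notation and Preliminaries

Let $\mathcal P_m$ be the space of real polynomials of degree at most $m$. A form is a homogeneous polynomial. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix.

The data are the moments of $X$, or equivalently the Taylor coefficients of its Fourier transform at the origin. We are given a linear functional $\hat{\mathbb E}$ with

$$\big|\hat{\mathbb E}[x^\alpha]-\mathbb E X^\alpha\big|\le\sigma,\qquad |\alpha|\le L^2+L, \tag{2.1}$$

and we call $\sigma$ the noise level.

The operator $\mathcal H_\Sigma=\exp(-\tfrac12\nabla^T\Sigma\nabla)$ is a bijection of each $\mathcal P_m$. It corresponds to modulating the Fourier data by $e^{\omega^T\Sigma\omega/2}$, and it satisfies

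$$\mathbb E(\mathcal H_\Sigma\phi)(X)=\mathbb E\phi(Y),\qquad (x-\Sigma\nabla)\mathcal H_\Sigma\phi=\mathcal H_\Sigma(x\phi). \tag{2.2}$$

The entries of $x-\Sigma\nabla$ commute, so (2.2) and (A) give

$$\mathbb E\big[(p(x-\Sigma\nabla)g)(X)\big]=0\quad\text{for every polynomial } g. \tag{2.3}$$

Finally, (A) implies $|Y|\le B$. Indeed, if $p(y)=0$ and $|y|\ge1$, then $|y|^L\le p_L(y)\le B|y|^{L-1}$.

## 2.2 Estimation of the covariance

We begin with exact data.

**Theorem 2.1.** *If two models satisfy (A) with the same $L$ and have the same moments up to order $L^2+L$, then they have the same covariance.*

Equation (2.3) is nonlinear in the unknowns $p$ and $\Sigma$. Our method searches for a test polynomial $g$ instead. The choice $g=\mathcal H_\Sigma(p^L)/L!$ has two useful properties:

- $\mathbb E[X^\alpha\partial^\beta g(X)]$ vanishes when $|\alpha|+|\beta|<L$.
- When $|\alpha|+|\beta|=L$, these numbers are the moments of the vector $(\Sigma\nabla p(Y),\nabla p(Y))$, so they form a positive semidefinite Hankel matrix.

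The vanishing and the positivity are convex conditions on $g$. For any $g$ that satisfies them, (2.3) forces the resulting moments to obey the linear relation $x=\Sigma\xi$. This measures $\Sigma$ in some direction. An outer loop then collects enough directions.

Let $U$ be a trial covariance and let $T$ be a matrix that describes the current uncertainty. The $2d$ entries of $x-U\nabla$ and $T\nabla$ are called *letters*. A *word* is a composition of at most $L$ letters, and the empty word is the identity. The symbol of a letter is the linear form in $(x,\xi)\in\mathbb R^{2d}$ obtained by replacing $\nabla$ with $\xi$. If a word $W$ has length $L$, let $\operatorname{sym}W$ be the product of the symbols of its letters. For shorter words, set $\operatorname{sym}W=0$.

Fix $\epsilon\in(0,1)$ and a sufficiently large absolute constant $c_0$, and put

$$K=(dBL)^{c_0L},\qquad R=K^{5L^3}\epsilon^{-L^2}.$$

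For $1\le j\le d$, let $\zeta=(T\xi)_j$. The semidefinite program $\mathsf P_j(U,T)$ asks for $g\in\mathcal P_{L^2}$ and a linear functional $\tilde{\mathbb E}$ on forms of degree $L$ in $(x,\xi)$ such that:

- **(P1)** $\tilde{\mathbb E}[f^2]\ge0$ for every form $f$ of degree $L/2$.
- **(P2)** $|\hat{\mathbb E}[Wg]-\tilde{\mathbb E}[\operatorname{sym}W]|\le K^{-2}$ for every word $W$.
- **(P3)** $\tilde{\mathbb E}[\zeta^L]\ge1/2$.
- **(P4)** $\|g\|\le R$, and $\tilde{\mathbb E}$ has absolute value at most $R$ on each monomial.

A feasible point yields the two vectors

$$u=\frac{2\,\tilde{\mathbb E}[\xi\,\zeta^{L-1}]}{\tilde{\mathbb E}[\zeta^L]},\qquad w=\frac{2\,\tilde{\mathbb E}[x\,\zeta^{L-1}]}{\tilde{\mathbb E}[\zeta^L]}. \tag{2.4}$$

Below, $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis of $\mathbb R^d$.

---

**Algorithm 1:** Covariance Estimation

**Input:** moments $\hat{\mathbb E}$, parameters $L,B,\epsilon$.

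1. Set $u_j=\mathbf e_j/B$ and $w_j=0$ for $j=1,\dots,d$.
2. Set $T=[u_1,\dots,u_d]^{-1}$ and $U=[w_1,\dots,w_d]\,T$.
3. If some $|T_{ji}|\ge2B$, replace $(u_j,w_j)$ with $(\mathbf e_i/B,0)$ and go to step 2.
4. If every row of $T$ has norm at most $\epsilon/d$, stop.
5. Find an index $j$ and a feasible point of $\mathsf P_j(U,T)$. Replace $(u_j,w_j)$ with the pair (2.4) and go to step 2.

**Output:** $\hat\Sigma=(U+U^T)/2$.

---

**Theorem 2.2.** *Assume (A), and assume (2.1) with $\sigma\le K^{-4}R^{-1}$. Then step 5 can be carried out whenever it is reached. For any choice of feasible points, Algorithm 1 stops after at most $d\log_2(BKR)$ replacements, and $\|\hat\Sigma-\Sigma\|_F\le\epsilon$.*

Taking $\hat{\mathbb E}$ to be the empirical mean gives the statistical guarantee.

**Theorem 2.3.** *There is an absolute constant $c$ such that, under (A), if*

$$n\ge(dBL)^{cL^4}\,\epsilon^{-2L^2}\,\delta^{-1},$$

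*then $\|\hat\Sigma-\Sigma\|_F\le\epsilon$ with probability at least $1-\delta$.*

**Remark 2.1.** Suppose also that $\Sigma\succeq I/B$ and $\epsilon\le1/(2B)$. The Kullback–Leibler divergence of $\mathcal N(0,\hat\Sigma)$ from $\mathcal N(0,\Sigma)$ is then at most $B^2\epsilon^2/2$. By Pinsker's inequality, $n_0$ fresh samples are within total variation distance $B\epsilon\sqrt{n_0}/2$ of samples from $\nu*\mathcal N(0,\hat\Sigma)$. Thus, for fixed $L$, any procedure for $\nu$ that is valid for every known covariance can be run with an unknown one, at polynomial extra cost.

## 2.3 Estimation of the Order, Means and Weights

After $\hat\Sigma$ has been found, (2.2) gives the moments of $\nu$. The remaining parameters come from a Hankel matrix and a matrix pencil.

**Theorem 2.4.** *Fix $l\ge1$ and let $B\ge2$. In (1.1), suppose that $\|\Sigma\|\le B$, $|\mu_i|\le B$ and $\pi_i\ge1/B$. Suppose that there are $\ell_i\in\mathcal P_l$ with $\|\ell_i\|\le B$ and $\ell_i(\mu_j)=\delta_{ij}$. There is an algorithm that is given only $l,B,\epsilon$ and the samples, and that with probability at least $9/10$ returns $k$ exactly and all other parameters to accuracy $\epsilon$, up to relabelling. Its sample size and running time are $(dB/\epsilon)^{O_l(1)}$.*

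The hypothesis on the means is a quantitative form of the linear independence of the tensors $(1,\mu_i)^{\otimes l}$. This is the kind of condition used for known covariance in [2]. No random perturbation is assumed.

## 2.4 The Computational Resolution Limit

Suppose that two models satisfying (A) have the same moments up to order $2L$, and that $D=\Sigma-\Sigma'$ is positive semidefinite. Then $Y'$ and $Y+\mathcal N(0,D)$ have the same moments up to order $2L$. Testing with $p'^2$ shows that $Y+\mathcal N(0,D)$ lies in the bounded set $\{p'=0\}$, so $D=0$. This is Lindsay's argument [17], and it settles the case $d=1$.

When $D$ is indefinite, the conclusion fails by a wide margin.

**Theorem 2.5.** *For every even $L\ge4$, there are $d$, $B$ and two finite Gaussian mixtures in $\mathbb R^d$ that satisfy (A), have different covariances, and have the same moments up to order $L^2-4L+6$.*

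Let $n^*(\epsilon)$ be the least sample size for which some estimator has Frobenius error at most $\epsilon$, with probability at least $3/4$, for every model satisfying (A).

**Theorem 2.6.** *For every even $L\ge4$, there are $d$, $B$ and positive constants $c,C$ such that, for all sufficiently small $\epsilon$,*

$$c\,\epsilon^{-(L^2-4L+7)}\le n^*(\epsilon)\le C\,\epsilon^{-2L^2}.$$

*The lower bound already holds for finite mixtures.*

For $d=1$, (A) allows at most $L$ means, and $n^*(\epsilon)$ has order $\epsilon^{-2L}$ by [23].

To distinguish a cluster of diameter $\Delta$ from a change of covariance, one needs accuracy of order $\Delta^2$. The smallest $\Delta$ for which this is possible is the analogue here of the computational resolution limit of [18]. It is $n^{-1/(4L)}$ on the line and $n^{-\Theta(1/L^2)}$ in the dimensions of Theorem 2.6.

## 2.5 Computational Complexity

We count real arithmetic operations. Computing the moments takes $n(2d)^{O(L^2)}$ operations, and each program $\mathsf P_j$ has size $(2d)^{O(L^2)}$.

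Lemma 4.2 below supplies an index $j$ and a feasible point that satisfies (P2)–(P4) with a margin. Adding a small multiple of the standard Gaussian moments to $\tilde{\mathbb E}$ makes (P1) strict. The feasible set therefore contains a ball of radius $(dBL)^{-O(L^2)}$, and it is bounded by (P4). Running the ellipsoid method for each $j$, with a common time limit, carries out step 5. The total cost of Algorithm 1 is

$$(2d)^{O(L^2)}\big(n+\log^{O(1)}(B/\epsilon)\big).$$

# 3 Conclusion and Future Works

Under (A), a common Gaussian covariance can be estimated in polynomial time for fixed $L$, regardless of the number of components. The number of moments required grows like $L^2$ in high dimension and like $L$ on the line.

Several questions remain open. The exponents in Theorem 2.6 differ by a factor that tends to two, and we have not optimized the dependence on $d$ and $B$. Our lower bound uses a dimension that grows exponentially with $L$, and it does not show that quadratically many moments are needed under the stronger hypothesis of Theorem 2.4. We have not treated several different covariances. The results are theoretical, and the programs are large unless $L$ is small.

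# 4 Appendix

## 4.1 Proof of Theorems 2.1–2.3

Write $\mathcal H=\mathcal H_\Sigma$ and $\nabla_T=T\nabla$. In the next two lemmas we assume the hypotheses of Theorem 2.2, and also

$$\Sigma=U+ET,\qquad |E_{ij}|\le1,\qquad |T_{ij}|\le2B. \tag{4.1}$$

Then $|U_{ij}|\le3dB$. On the polynomials that occur below, each letter multiplies the norm by at most $1+3dB(L^2+L)$. Hence $\|Wg\|\le K\|g\|$ for $g\in\mathcal P_{L^2}$, and

$$|\hat{\mathbb E}[Wg]-\mathbb E(Wg)(X)|\le K^{-3}\qquad\text{if }\|g\|\le R. \tag{4.2}$$

**Lemma 4.1.** *Every feasible point of $\mathsf P_j(U,T)$ satisfies $(Tu)_j=2$, $|u|\le KR$ and $|w-\Sigma u|\le1$.*

*Proof.* The first two claims follow from (2.4), (P3) and (P4).

Since $x-\Sigma\nabla=(x-U\nabla)-E\nabla_T$, expanding the monomials of $p$ gives

$$p(x-\Sigma\nabla)=\sum_Wc_WW,\qquad \sum_W|c_W|\le B(1+d)^L\le K.$$

Put $y=x-\Sigma\xi$. The same expansion gives $\sum_Wc_W\operatorname{sym}W=p_L(y)$. By (A), (P1), (P2), (2.3) and (4.2),

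$$\tilde{\mathbb E}|y|^L\le\tilde{\mathbb E}\,p_L(y)\le K(K^{-2}+K^{-3})\le2^{-L-1}.$$

Let $a$ be a unit vector and put $\eta=a\cdot y$. The form $|y|^L-\eta^L$ is a sum of squares. Together with (P3), this gives $\tilde{\mathbb E}\eta^L\le2^{-L}\tilde{\mathbb E}\zeta^L$.

By Young's inequality, the binary form

$$\frac{2^{L-1}}{L}\eta^L+\frac{L-1}{2L}\zeta^L-\eta\zeta^{L-1}$$

is nonnegative. Nonnegative binary forms are sums of squares, so $\tilde{\mathbb E}[\eta\zeta^{L-1}]\le\frac12\tilde{\mathbb E}\zeta^L$. Thus $a\cdot(w-\Sigma u)\le1$ for every unit vector $a$. □

The gradient of $p$ may be very small on the support of $\nu$. In the next lemma we therefore replace $p$ by a suitable derivative.

**Lemma 4.2.** *Suppose that some row of $T$ has norm greater than $\epsilon/d$. Then some $\mathsf P_j(U,T)$ has a feasible point with $\tilde{\mathbb E}\zeta^L=1$ that satisfies (P2) and (P4) with their right sides halved.*

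*Proof.* **Step 1: choice of a derivative.** Write $\|f\|_\nu=(\mathbb E|f(Y)|^L)^{1/L}$ and

$$m_i=\max_{|\beta|=i}\|\nabla_T^\beta p\|_\nu.$$

Then $m_0=0$, and $m_i=0$ for $i>L$. If $\tau$ is a row of $T$, then $(\tau\cdot\nabla)^Lp=L!\,p_L(\tau)\ge|\tau|^L$. Hence $m_L\ge(\epsilon/d)^L$.

Put $\vartheta=K^{-4}$. For $e=0,\dots,L$, choose $i(e)\in\{1,\dots,L\}$ to maximize $m_i\vartheta^{ei}$. The sequence $i(e)$ is nonincreasing and has $L+1$ terms. So $i(e)=i(e+1)=i$ for some $e\le L-1$. With $\varrho=\vartheta^{-e}\ge1$, we get

$$m_{i'}\le m_i\varrho^{\,i'-i}\quad\text{for all } i',\qquad m_{i-1}\le\vartheta m_i/\varrho. \tag{4.3}$$

Choose $j$ and a multi-index $\gamma$ with $|\gamma|=i-1$ and $\|(\nabla_T)_j\nabla_T^\gamma p\|_\nu=m_i$. Put $q=\nabla_T^\gamma p/m_i$. Then

$$\|(\nabla_T)_jq\|_\nu=1,\qquad \|q\|_\nu\le\vartheta/\varrho,\qquad \|\nabla_T^\beta q\|_\nu\le\varrho^{|\beta|-1}. \tag{4.4}$$

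**Step 2: the feasible point.** Let $g=\mathcal H(q^L)/L!$, and define

$$\tilde{\mathbb E}[f]=\mathbb E\,f\big(\Sigma\nabla q(Y),\nabla q(Y)\big).$$

Then (P1) holds, and $\tilde{\mathbb E}\zeta^L=1$ by (4.4).

By (2.2) and (4.1), conjugation by $\mathcal H$ turns the letters into the entries of $x+E\nabla_T$ and $\nabla_T$. Moving all derivatives to the right, we obtain

$$\mathcal H^{-1}W\mathcal H=\sum_{|\beta|\le L}c_\beta(x)\nabla_T^\beta,\qquad \deg c_\beta\le L-|\beta|,$$

with $\sum_\beta\|c_\beta\|\le(1+d+2dBL)^L$. Since $|Y|\le B$, we have $\sum_\beta L^{|\beta|}|c_\beta(Y)|\le K$. The terms of order $L$ satisfy

$$\sum_{|\beta|=L}c_\beta\,(T\xi)^\beta=(\operatorname{sym}W)(\Sigma\xi,\xi).$$

By the Leibniz rule, $\nabla_T^\beta(q^L)$ is a sum of $L^{|\beta|}$ products $\prod_{a=1}^L\nabla_T^{\beta_a}q$ with $\sum_a\beta_a=\beta$. Products in which every $\beta_a$ is nonzero occur only when $|\beta|=L$, and they add up to $L!\,(\nabla_Tq)^\beta$. Every other product contains an undifferentiated factor $q$. By Hölder's inequality and (4.4), its expected absolute value is at most $\vartheta\varrho^{|\beta|-L}\le\vartheta$. Therefore

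$$|\mathbb E(Wg)(X)-\tilde{\mathbb E}[\operatorname{sym}W]|\le K\vartheta=K^{-3}. \tag{4.5}$$

**Step 3: size.** We have $\|\nabla_T^\gamma p\|\le B(2BL)^L\le K$. By (4.3), $m_i\ge(\epsilon/d)^L\vartheta^{(L-1)^2}$. Hence

$$\|q\|\le K^{2+4(L-1)^2}\epsilon^{-L}.$$

The operator $\mathcal H$ has norm at most $K^L$ on $\mathcal P_{L^2}$. Each coordinate of $(\Sigma\nabla q(Y),\nabla q(Y))$ has absolute value at most $K\|q\|$. So both quantities in (P4) are at most $K^L\|q\|^L\le R/2$. Finally, (4.2) and (4.5) bound the left side of (P2) by $2K^{-3}\le K^{-2}/2$. □

**Proof of Theorem 2.2.** We show by induction that the $u_j$ form a basis, that $|u_j|\le KR$, and that $|\Sigma u_j-w_j|\le1$. This holds initially.

Let $E$ be the matrix with columns $\Sigma u_j-w_j$. Then $\Sigma=U+ET$, so (4.1) holds whenever step 5 is reached. Lemma 4.2 provides a feasible point, and Lemma 4.1 shows that the new pair satisfies the two bounds. The pair used in step 3 satisfies them as well.

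Replacing $u_j$ by $u$ multiplies $\det[u_1,\dots,u_d]$ by $(Tu)_j$. This factor has absolute value at least $2$ in both steps. The determinant starts at $B^{-d}$, and by Hadamard's inequality its absolute value never exceeds $(KR)^d$. This bounds the number of replacements.

At termination, $ET$ is a sum of $d$ rank-one matrices, each of Frobenius norm at most $\epsilon/d$. So $\|\Sigma-U\|_F\le\epsilon$, and symmetrizing $U$ does not increase the error. □

**Proof of Theorem 2.1.** Choose one $B$ for both models. A run of Algorithm 1 on their common moments returns a matrix within $\epsilon$ of both covariances. Now let $\epsilon\to0$. □

**Proof of Theorem 2.3.** There are at most $(d+1)^{L^2+L}$ moments in (2.1), and each $X^\alpha$ has variance at most $(dBL)^{O(L^2)}$. By Chebyshev's inequality, (2.1) holds with probability at least $1-\delta$ once $n\ge(dBL)^{O(L^2)}/(\delta\sigma^2)$. Take $\sigma=K^{-4}R^{-1}$. □

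## 4.2 Proof of Theorem 2.4

Let $L$ be the even number in $\{l+1,l+2\}$. The polynomial

$$p(y)=|y|^L-\sum_i|\mu_i|^L\ell_i(y)$$

vanishes at all the means and has leading form $|y|^L$. Since $k\le B$, its norm is at most $d^{L/2}+B^{L+2}$. So Theorem 2.3 applies with a polynomially larger value of $B$.

Let $\phi(y)$ be the vector of monomials of degree at most $l$, starting with $1$. Put $D=[\sqrt{\pi_i}\,\phi(\mu_i)]_{i\le k}$ and

$$H_0=\mathbb E[\phi(Y)\phi(Y)^T]=DD^T,\qquad H_j=\mathbb E[Y_j\phi(Y)\phi(Y)^T]=D\operatorname{diag}(\mu_{ij})_{i\le k}D^T.$$

The numbers $\hat{\mathbb E}[\mathcal H_{\hat\Sigma}y^\alpha]$ estimate the entries of these matrices with error $(dB)^{O_l(1)}(\sigma+\|\hat\Sigma-\Sigma\|_F)$.

The polynomials $\ell_i/\sqrt{\pi_i}$ give a left inverse of $D$ with norm at most $B^2$. Hence $H_0$ has rank $k$ and its nonzero eigenvalues are at least $B^{-4}$. Counting the estimated eigenvalues above $B^{-4}/2$ gives $k$.

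From the top $k$ eigenpairs, form $Q$ with $Q^TH_0Q=I_k$. Then $O=Q^TD$ is orthogonal and $Q^TH_jQ=O\operatorname{diag}(\mu_{ij})O^T$. The identity $\ell_i(\mu_i)-\ell_i(\mu_{i'})=1$ for $i\ne i'$ implies $|\mu_i-\mu_{i'}|\ge1/(lB^l)$. For a standard Gaussian vector $a$, the eigenvalues of $\sum_ja_jQ^TH_jQ$ are therefore separated by $B^{-O_l(1)}$ with probability at least $0.99$.

The eigenvectors give $O$ up to signs and order, and so give the means. The weights are the squared entries of the first column of $O^TQ^TH_0=D^T$. The Weyl and Davis–Kahan inequalities show that these steps amplify sufficiently small errors by at most $(dB)^{O_l(1)}$. □

## 4.3 Proof of Theorem 2.5

We first build two unbounded hypersurfaces of degree $L-1$ on which the moments can be matched in a way that is stable under perturbation. We then add a small multiple of $|x|^L$ to both equations. Stability will follow from the absence of short relations in a free Lie algebra. Throughout, put

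$$J=L-2,\qquad m=L^2-4L+6.$$

Let $\mathfrak n$ be the free nilpotent Lie algebra of step $J$ on generators $e_1,e_2$, graded by bracket length. In this subsection $X$ denotes an element of $\mathfrak n$. We use three standard facts; see [20].

- **(L1)** The Poincaré–Birkhoff–Witt (PBW) theorem: ordered monomials in a basis of a Lie algebra form a basis of its enveloping algebra.
- **(L2)** The enveloping algebra $\mathcal U$ of $\mathfrak n$ is the free associative algebra on $e_1,e_2$, modulo the ideal generated by brackets of length greater than $J$. So the two algebras agree in degrees at most $J$.
- **(L3)** Realize $G=\exp\mathfrak n$ in the free associative algebra truncated above degree $J$. Let $S_w(g)$ be the coefficient in $g$ of the string $w$ over $\{1,2\}$. If $|w|+|w'|\le J$, then $S_wS_{w'}$ is the sum of $S_v$ over all shuffles $v$ of $w$ and $w'$, counted with multiplicity.

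**Lemma 4.3.** *There are coordinates $z=(s,t)$ with weights in $\{1,\dots,J\}$, and a Lie homomorphism $X\mapsto v_X\cdot\nabla$ from $\mathfrak n$ to polynomial vector fields, with the following properties.*

1. *The field $v_{e_1}$ has only $s$-components, and they depend only on $t$. Its first component is $1$, and the others vanish at $0$. The same holds for $v_{e_2}$ with $s$ and $t$ exchanged.*
2. *If $X$ has degree $j$, then $v_X\cdot\nabla$ lowers weights by exactly $j$.*
3. *If the $t$-part of $v_X(0)$ vanishes, then $X\in\mathbb Re_1$. If the $s$-part vanishes, then $X\in\mathbb Re_2$.*
4. *The linear map $X\mapsto z\cdot v_X(z)$ is injective.*

*Proof.* Consider strings of length at most $J$. Let $\mathcal W_1$ consist of the string $1$ and the strings ending in $21$. Let $\mathcal W_2$ consist of the string $2$ and the strings ending in $12$. Index $s$ by $\mathcal W_1$ and $t$ by $\mathcal W_2$, with weight equal to length.

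If $w$ is empty or ends in $2$, we claim that $S_w=f_w\big((S_v)_{v\in\mathcal W_2}\big)$ for a polynomial $f_w$ that is homogeneous of weight $|w|$. For the empty string take $f_w=1$. Otherwise write $w=w'2^a$, where $w'$ is empty or ends in $1$. If $a=1$, then $w\in\mathcal W_2$. If $a\ge2$, then (L3) gives

$$S_2\,S_{w'2^{a-1}}=aS_w+\sum S_{w''2^{a-1}},$$

where each $w''$ ends in $1$. The claim follows by induction on $a$. Exchanging the two letters gives polynomials $f'_w$ for strings that are empty or end in $1$.

Define

$$v_{e_1}\cdot\nabla=\sum_{w1\in\mathcal W_1}f_w(t)\,\partial_{s_{w1}},\qquad v_{e_2}\cdot\nabla=\sum_{w2\in\mathcal W_2}f'_w(s)\,\partial_{t_{w2}}.$$

These fields lower weights by one, so their brackets of length greater than $J$ vanish. They therefore extend to a homomorphism on $\mathfrak n$, and parts 1 and 2 hold.

The left-invariant field of $e_i$ on $G$ sends $S_{wj}$ to $\delta_{ij}S_w$. Thus the map $(S_v)_{v\in\mathcal W_1\cup\mathcal W_2}$ relates this field to $v_{e_i}$. It then relates the left-invariant field of every $X$ to $v_X$. At the identity, this shows that the coordinates of $v_X(0)$ are the corresponding string coefficients of $X$.

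Suppose that the $t$-part of $v_X(0)$ vanishes. Differentiating $S_w=f_w((S_v)_v)$ at the identity shows that $X$ contains no string ending in $2$. So $X$ is a Lie polynomial in the left ideal generated by $e_1$. Order a basis of the free Lie algebra with $e_1$ last. By (L1), this ideal is spanned by the PBW monomials ending in $e_1$, and hence $X\in\mathbb Re_1$. The other half of part 3 is symmetric.

In each term $z^\beta\partial_{z_v}$ of $v_X\cdot\nabla$, the weight of $z^\beta$ is smaller than that of $z_v$. So $z_v$ is the unique variable of largest weight in $z^\beta z_v$, and distinct terms give distinct monomials of $z\cdot v_X$. Thus $z\cdot v_X=0$ implies $v_X=0$, and part 3 gives $X=0$. □

**The two hypersurfaces.** Put $N=\dim\mathfrak n$ and $M=2N$. Our space $\mathbb R^d$ has coordinates

$$x=\big(z^0,(z^1,r_1),\dots,(z^M,r_M)\big),$$

where each $z^b=(s^b,t^b)$ is a copy of $z$ and each $r_b$ is a scalar. For $X$ of degree $j$, let $V_X$ be the vector field with components

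$$v_X(z^0)\ \text{ along }z^0,\qquad r_b^{\,j(L-3)+1}v_X(z^b/r_b)\ \text{ along }z^b\ (b\ge1),\qquad 0\ \text{ along }r_b,$$

and extend linearly in $X$. These components are polynomials, because $\deg v_X\le J-j\le L-3$.

For $r_b\ne0$, the field in block $b$ is $r_b^{j(L-3)}$ times the image of $v_X$ under $z\mapsto r_bz$. All the fields leave $r_b$ fixed. Hence $X\mapsto V_X\cdot\nabla$ is a Lie homomorphism. Note also that $V_X(0)=(v_X(0),0)$.

Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto all the $s$-coordinates and all the $t$-coordinates, respectively. Write $\mathcal H_i=\mathcal H_{\Pi_i}$. For a small $\lambda>0$, define

$$p_i(x)=x\cdot V_{e_i}(\lambda x),\qquad Z_i=\{p_i=0\},\qquad \rho(X)=\lambda^{-1}V_X(\lambda x)\cdot(\nabla-x).$$

Each $p_i$ has degree $L-1$. By Lemma 4.3(1), $Z_1$ is a polynomial graph: $p_1=s^0_1-\psi(x')$, where $x'$ lists the coordinates other than $s^0_1$. The same holds for $Z_2$ with $t^0_2$ in place of $s^0_1$.

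Let $\gamma$ be the standard Gaussian density. The operator $\rho(X)$ is the conjugate by $\gamma$ of the rescaled field $\lambda^{-1}V_X(\lambda x)\cdot\nabla$. So $\rho$ is a representation of $\mathfrak n$ on polynomials. The polynomial $p_1$ is linear in the $s$-coordinates, and $p_2$ is linear in the $t$-coordinates. Therefore (2.2) gives

$$\mathcal H_i(p_i\phi)=-\lambda\,\rho(e_i)\mathcal H_i\phi. \tag{4.6}$$

**Lemma 4.4.** *For sufficiently small $\lambda$, there is a polynomial $\Phi$ such that the functionals*

$$\Lambda_i(\phi)=\int\Phi\,(\mathcal H_i\phi)\,\gamma\,dx,\qquad i=1,2,$$

*have the following property. If $\phi\in\mathcal P_m$ is nonnegative on $Z_i$, then $\Lambda_i(\phi)\ge0$, with equality only if $p_i$ divides $\phi$.*

*Proof.* **Step 1: first integrals.** Keep the weights of $z^0$, and give each $r_b$ weight $1$. For $b\ge1$, give weight $1+(L-2)\omega$ to a coordinate of $z^b$ whose original weight was $\omega$. Then $V_X\cdot\nabla$ lowers weights by $j$ whenever $X$ has degree $j$.

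Let $F=\{V_X(0):X\in\mathfrak n\}$, and let $\Pi$ be the orthogonal projection onto $F^\perp$. Both $F$ and $F^\perp$ are graded. Consider the time-one flow map

$$\Psi:\mathfrak n\times F^\perp\to\mathbb R^d,\qquad \Psi(X,y)=\exp(V_X)\,y.$$

It is polynomial and homogeneous for these positive weights. Its linear part is $(X,y)\mapsto V_X(0)+y$, which is invertible by Lemma 4.3(3). Such a map is triangular with respect to weight, so it has a polynomial inverse.

Let $\mathcal I(x)\in F^\perp$ be the second component of this inverse. Then $\mathcal I(x)=\Pi x+O(|x|^2)$. The flows $\exp(V_X)$ form a group by the Baker–Campbell–Hausdorff formula. Hence $\mathcal I$ is constant along every $V_X$.

**Step 2: the functionals.** Choose a polynomial $\Phi_0$ on $F^\perp$ whose product with the standard Gaussian density has the moments of $\mathcal N(0,2I)$ up to order $mL$. This is possible because the Gram matrix of the monomials is invertible. Put

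$$\Phi(x)=\Phi_0\big(\lambda^{-1}\mathcal I(\lambda x)\big).$$

The field $V_{e_i}(\lambda x)$ is divergence-free by Lemma 4.3(1), and it annihilates $\Phi$. Integration by parts in (4.6) gives

$$\Lambda_i(p_i\phi)=0\qquad\text{for every polynomial }\phi. \tag{4.7}$$

**Step 3: positivity.** As $\lambda\to0$, the coefficients of $\Phi$ converge to those of $\Phi_0(\Pi x)$. On $\mathcal P_{mL}$, the functional $\Lambda_1$ therefore converges to the expectation under

$$\mathcal N\big(0,(I-\Pi_1)+\Pi\big).$$

The kernel of this covariance is $F\cap\operatorname{range}\Pi_1$. By parts 1 and 3 of Lemma 4.3, this is the $s^0_1$-axis. So the limiting Gaussian is nondegenerate in $x'$.

The nonnegative polynomials in $x'$ of degree at most $mL$ and norm one form a compact set. The limiting functional is strictly positive on this set, and hence so is $\Lambda_1$ for small $\lambda$.

Now let $\phi\in\mathcal P_m$ be nonnegative on $Z_1$. The polynomial $\bar\phi(x')=\phi(\psi(x'),x')$ is nonnegative and has degree at most $mL$. Since $p_1$ divides $\phi-\bar\phi$, (4.7) gives $\Lambda_1(\phi)=\Lambda_1(\bar\phi)\ge0$. Equality forces $\bar\phi=0$. The argument for $\Lambda_2$ is symmetric. □

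Fix such a $\lambda$.

**Lemma 4.5.** *If $g_1,g_2\in\mathcal P_{m-L+1}$ and $\rho(e_1)g_1+\rho(e_2)g_2=0$, then $g_1=g_2=0$.*

*Proof.* **Step 1: leading terms.** Choose a homogeneous basis $X_1,\dots,X_N$ of $\mathfrak n$, with degrees $j_1,\dots,j_N$. Put

$$\varphi_a(z,r)=r^{\,j_a(L-3)+1}\,z\cdot v_{X_a}(z/r),\qquad \Theta_a(x)=\sum_{b=1}^M\varphi_a(z^b,r_b).$$

These are forms of degree $j_a(L-3)+2$. The $\varphi_a$ are linearly independent, as one sees by setting $r=1$ and using Lemma 4.3(4).

The operator $\rho(X_a)$ is multiplication by a nonzero multiple of $\Theta_a$, plus an operator that raises degrees by less than $\deg\Theta_a$. Block $0$ contributes only to the second part, because $\deg v_{X_a}\le L-3$.

**Step 2: a regular sequence.** Work over $\mathbb C$. If the gradients of the $\Theta_a$ are dependent at $x$, then some nonzero combination $\varphi_c=\sum_ac_a\varphi_a$ has a critical point at every $(z^b,r_b)$. The polynomial $\varphi_c$ is nonconstant, so for each $c$ this condition has codimension at least $M$.

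The projective class of $c$ has $N-1$ parameters. The set where the gradients are dependent thus has codimension at least $M-N+1>N$. Outside this set, the common zero set of the $\Theta_a$ is smooth of codimension $N$. So the whole zero set has codimension $N$, and the $\Theta_a$ form a homogeneous regular sequence.

Let $\mathcal R$ be a set of monomials that gives a basis of $\mathbb R[x]/(\Theta_1,\dots,\Theta_N)$. The products $\Theta^\alpha\mu$, with $\mu\in\mathcal R$, then form a basis of $\mathbb R[x]$. Indeed, they span by induction on degree, and the Hilbert series agree because the sequence is regular; see [21].

**Step 3: freeness.** By Step 1, the polynomial

$$\rho(X_1)^{\alpha_1}\cdots\rho(X_N)^{\alpha_N}\mu \tag{4.8}$$

has leading form equal to a nonzero multiple of $\Theta^\alpha\mu$. So the polynomials (4.8) form a basis of $\mathbb R[x]$, and those of degree at most $h$ span $\mathcal P_h$. By (L1), $\mathbb R[x]$ is a free $\mathcal U$-module with basis $\mathcal R$.

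Write $g_i=\sum_\mu\rho(A_{i\mu})\mu$ with $A_{i\mu}\in\mathcal U$. If $\sum_a\alpha_aj_a\ge J$, then (4.8) has degree at least

$$J(L-3)+2>m-L+1.$$

Hence each $A_{i\mu}$ has degree at most $J-1$. By freeness, $e_1A_{1\mu}+e_2A_{2\mu}=0$ for every $\mu$. This relation has degree at most $J$, so by (L2) it holds in the free associative algebra. There it forces $A_{1\mu}=A_{2\mu}=0$. □

**Proof of Theorem 2.5.** Let $\mathsf m_i(y)\in\mathcal P_m^*$ be the expectation under $\mathcal N(y,\Pi_i)$, so that $\mathsf m_i(y)[\phi]=(\mathcal H_i^{-1}\phi)(y)$. We claim that $0$ is an interior point of the convex hull of

$$\{\mathsf m_1(y):y\in Z_1\}\ \cup\ \{-\mathsf m_2(y):y\in Z_2\}. \tag{4.9}$$

Otherwise, there is a nonzero $\phi\in\mathcal P_m$ on which all these functionals are nonnegative. Put $\phi_1=\mathcal H_1^{-1}\phi$ and $\phi_2=-\mathcal H_2^{-1}\phi$. Then $\phi_i\ge0$ on $Z_i$, and

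$$\mathcal H_1\phi_1+\mathcal H_2\phi_2=0.$$

Hence $\Lambda_1(\phi_1)+\Lambda_2(\phi_2)=0$. By Lemma 4.4, $\phi_i=p_i\chi_i$ with $\chi_i\in\mathcal P_{m-L+1}$. By (4.6) and Lemma 4.5, $\chi_1=\chi_2=0$. So $\phi=0$, a contradiction.

The origin is therefore interior to the convex hull of finitely many of the vectors (4.9). This remains true when the corresponding points $y$ move slightly. The gradient of $p_i$ never vanishes. For small $\eta>0$, the implicit function theorem thus moves these points slightly onto

$$Z_i'=\{x:\ |x|^L+\eta^{-1}p_i(x)=0\}.$$

We obtain finitely supported nonnegative measures $\nu_i$ on $Z_i'$, not both zero, such that $\nu_1*\mathcal N(0,\Pi_1)$ and $\nu_2*\mathcal N(0,\Pi_2)$ have equal moments up to order $m$. In particular their masses are equal, so we may normalize both to one. The defining polynomials have leading form $|x|^L$, so (A) holds for some $B$. Finally, $\Pi_1\ne\Pi_2$. □

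## 4.4 Proof of Theorem 2.6

The upper bound follows from Theorem 2.3. For the lower bound we use the standard Hermite calculation, as in [23].

Let $W_1,W_2$ have the two distributions just constructed, translated so that their common mean is zero. Let $f_i$ be the density of $\Delta W_i+\mathcal N(0,I)$. This is a finite mixture with covariance $I+\Delta^2\Pi_i$. Scaling the means by $\Delta\le1$ replaces their polynomial $p$ with $\Delta^Lp(\cdot/\Delta)$. This keeps the leading form and does not increase the norm. So one value of $B$ works for all $\Delta\le1$.

We have

$$f_i(x)=\gamma(x)\,\mathbb E\exp\big(\Delta W_i\cdot x-\Delta^2|W_i|^2/2\big).$$

For small $\Delta$, Jensen's inequality gives $f_2\ge\gamma/2$. Also $\mathbb E|W_i|^j\le(Cj)^{j/2}$. Therefore

$$\chi^2(f_1\|f_2)\le2\int\frac{(f_1-f_2)^2}{\gamma}=2\sum_{j>m}\frac{\Delta^{2j}}{j!}\big\|\mathbb EW_1^{\otimes j}-\mathbb EW_2^{\otimes j}\big\|_F^2\le C'\Delta^{2(m+1)}.$$

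Take $\Delta^2=3\epsilon$. The two covariances are then more than $2\epsilon$ apart. An estimator that is accurate with probability $3/4$ under both models forces the total variation distance between the two $n$-fold products to be at least $1/2$. By Pinsker's inequality, this requires $n\ge c\,\epsilon^{-(m+1)}$. Since $m+1=L^2-4L+7$, the proof is complete. □
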